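\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Tm}{T_{\max}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\REd}{\mathrm{RE}_{\mathrm{d}}}
\newcommand{\REs}{\mathrm{RE}_{\mathrm{s}}}
\newcommand{\VO}{\mathrm{VO}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof and a Sharp Correction of the Regret Bound for
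Constrained OCO with Periodic Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many systems hold each decision for several time slots while their loss keeps
changing. For online convex optimization (OCO) in this setting, with long-term
constraints, Wang, Dong, Liang, and Boudreau proposed the Periodic Queueing and
Gradient Aggregation (PQGA) algorithm. Their main theorem bounds its dynamic
regret for any number $J$ of extra gradient steps per period. We give a short,
self-contained analysis that averages the $J+1$ step inequalities of a period.
It needs no smoothness, strong convexity, or contraction lemma, and it applies
to every feasible benchmark sequence. For $J=0$, it proves the theorem as
stated. For every $J\ge1$, the stated inequality is false, as we show by a
one-dimensional example. We prove the inequality with its first term multiplied
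by $J+1$ and nothing else changed, and we show that no smaller factor is
possible. For fixed $J$, the announced orders of regret and constraint violation
are all recovered, after one parameter choice is adjusted.
\end{abstract}

\begin{IEEEkeywords}
Online convex optimization, long-term constraint, periodic updates, dynamic
regret, virtual queue.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} communication and computing systems, a controller often has
to act before it learns the cost of its action. Online convex optimization (OCO)
judges such a controller by its \textit{regret}, the excess of its total loss
over that of a benchmark \cite{Zinkevich}. The regret is \textit{static} if the
benchmark is a single decision, and \textit{dynamic} if the benchmark may move.
Budgets that need only be met on average are modeled as long-term constraints.

Wang, Dong, Liang, and Boudreau \cite{Wang} studied the case where decisions can
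be revised only \textit{periodically}, as in wireless precoding. Their Periodic
Queueing and Gradient Aggregation (PQGA) algorithm takes $J$ projected gradient
steps in each period, followed by one step penalized by a virtual queue. In the
notation of Sections \ref{sec:model} and \ref{sec:pqga}, their main theorem
\cite[Theorem 1]{Wang} asserts that, for smooth and strongly convex losses, any
$J\ge0$, $\gamma>0$, $\alpha\ge\Tm L$, and $\eta\ge\beta^2\gamma^2\Tm^2$,
\begin{align}
\REd(T)\le\frac{D^2\Tm}{4\alpha}T+(\alpha\rho^J+\eta)(R^2+2R\Pi_{\bx^\circ})
+\gamma^2G^2(\Tm^2+\Pi_T)\label{eq:claim}
\end{align}
where $\rho=\frac{\alpha-\varrho}{\alpha+\varrho}$.\footnote{All statements about
\cite{Wang} concern the arXiv manuscript. A journal version appeared in
\emph{IEEE Transactions on Mobile Computing}; we have not compared its theorems.}

Our aim is a simpler proof of this theorem. We do not prove (\ref{eq:claim})
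literally for $J\ge1$, because it is then false. We prove it for $J=0$, and we
prove a sharp correction for all $J$. The contributions are the following:

\begin{itemize}
\item We bound the regret against every feasible sequence by averaging $J+1$
instances of one inequality (Theorem \ref{thm:main}). The queue is handled by a
single potential function. Convex losses suffice, and the dynamic and static
bounds are special cases.

\item We deduce (\ref{eq:claim}), over its whole parameter range, with the first
term multiplied by $J+1$ (Corollary \ref{cor:form}). An example with quadratic
losses and linear constraints shows that this factor cannot be reduced for any
$J$ (Theorem \ref{thm:sharp}).

\item We recover the other guarantees of \cite{Wang} from the same two lemmas:
the constraint violation bound, and the faster regret rate for small benchmark
gradients. The faster rate was stated for large $J$, but it holds for every
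$J\ge0$.
\end{itemize}

\textit{Organization:} Section \ref{sec:related} reviews earlier analyses, and
Section \ref{sec:model} fixes the model. Section \ref{sec:pqga} recalls PQGA and
proves the upper bounds. Section \ref{sec:example} gives the example, and Section
\ref{sec:conclusions} concludes.

\textit{Notations:} We write $\Vert\cdot\Vert$ for the Euclidean norm,
$\mathcal{P}_{\cX_0}$ for projection onto $\cX_0$, and $1_{\{\cdot\}}$ for an
indicator. On vectors, $\max$, $|\cdot|$, and $\preceq$ act entrywise.

\section{Related Work}\label{sec:related}

This section identifies the ideas that we borrow. Table \ref{tab:related} lists
the closest analyses.

\begin{table}[t]
\renewcommand{\arraystretch}{1.2}
\caption{Settings of the Closest Regret Analyses}
\label{tab:related}
\centering\small
\begin{tabular}{|c|c|c|c|c|}\hline
Reference&Benchmark&Long-term constraint&Multiple steps&Losses\\\hline\hline
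\cite{Zinkevich}&Any sequence&No&No&Convex\\\hline
\cite{Zhang}, \cite{ZhaoZhang}&Dynamic&No&Yes&Smooth, strongly convex\\\hline
\cite{YuNeely}&Static&Yes&No&Convex\\\hline
\cite{Liu}&Dynamic&Yes&No&Convex\\\hline
\cite{Wang}&Static, dynamic&Yes&Yes&Smooth, strongly convex\\\hline
Theorem \ref{thm:main}&Any sequence&Yes&Yes&Convex\\\hline
\end{tabular}
\end{table}

\subsection{OCO with Single and Multiple Gradient Steps}

The one-step estimate for projected gradient descent and its summation along a
moving benchmark are due to Zinkevich \cite{Zinkevich}. We use both. Several
steps per round were used in \cite{Zhang} and \cite{ZhaoZhang} to contract toward
the current minimizer. A constant number of gradient queries was shown in
\cite{ZhaoQuery} to give the rate of \cite{Zhang}. Measuring regret by the squared
gradients at the benchmark, as in our Theorem \ref{thm:fast}, follows
\cite{Zhang} and \cite{Wang}.

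\subsection{OCO with Long-Term Constraints}

Long-term constraints were studied in \cite{Mahdavi}. The queue underlying PQGA
was introduced by Yu and Neely for convex programs \cite{YuNeelySIAM} and then
applied to OCO \cite{YuNeely}. It was later combined with mirror prox \cite{Qiu}
and with time-varying constraints \cite{Liu}. These analyses pass through a list
of queue properties, a drift bound, and a drift-plus-penalty bound, in which the
squared norms of the queue and of the constraint vector both telescope. Our Lemma
\ref{lem:queue} compresses that argument by taking their difference as the
potential. For $J=0$, our proof is thus a shortened form of theirs. The proof of
Theorem \ref{thm:vo} is the usual negative-drift argument \cite{Wang},
\cite{YuNeely}.

To handle $J\ge1$, \cite{Wang} adds the contraction lemma of \cite{Zhang}, which
is where smoothness and strong convexity enter. We replace this part by an
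average over the steps. We know of no earlier correction of (\ref{eq:claim}).

\section{Constrained OCO with Periodic Updates}\label{sec:model}

We use the model of \cite{Wang}.

\subsection{Problem Formulation}

A horizon of $T$ slots is split into periods $i\in\cI=\{0,\dots,I-1\}$ of lengths
$T_i\in\{1,\dots,\Tm\}$. Throughout period $i$, one decision $\bx_i$ is used. It
lies in a compact convex set $\cX_0\subset\mathbb{R}^n$ with more than one point.
Slot $t$ has a differentiable convex loss $f_t$. Feedback arrives for $S_i\ge1$
slots $\tau_i^1,\dots,\tau_i^{S_i}$ of period $i$, which defines the aggregated
loss
\begin{align*}
F_i(\bx)\triangleq\frac{T_i}{S_i}\sum_{s=1}^{S_i}f_{\tau_i^s}(\bx).
\end{align*}
The long-term constraints are given by a vector $\bg=[g^1,\dots,g^C]^\top$ of
convex functions. The feasible set
$\cX\triangleq\{\bx\in\cX_0:\bg(\bx)\preceq\mathbf{0}\}$ is assumed nonempty.

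\subsection{Performance Metrics}

For a benchmark sequence $\bu=\{\bu_i\}$ in $\cX$, the regret and the violation
of constraint $c$ are
\begin{align*}
\RE(\bu)\triangleq\sum_{i\in\cI}\big(F_i(\bx_i)-F_i(\bu_i)\big),\qquad
\VO^c(T)\triangleq\sum_{i\in\cI}T_ig^c(\bx_i).
\end{align*}
The dynamic regret $\REd(T)$ takes $\bu_i=\bx_i^\circ$, a minimizer of $F_i$ over
$\cX$. The static regret $\REs(T)$ takes $\bu_i=\bx^\star$, a minimizer of
$\sum_iF_i$ over $\cX$. Variation is measured by
\begin{align*}
\Pi_{\bu}\triangleq\sum_{i\in\cI}\Vert\bu_{i+1}-\bu_i\Vert,\qquad
\Pi_T\triangleq\sum_{i\in\cI}(T_{i+1}-T_i)^2.
\end{align*}
We set $\bu_I=\bu_{I-1}$ and $T_I=T_{I-1}$. This affects none of
$\bx_0,\dots,\bx_{I-1}$, and any other choice only enlarges $\Pi_\bu$ and $\Pi_T$.

\section{The PQGA Algorithm and Its Performance Bounds}\label{sec:pqga}

In this section, we recall the algorithm, prove its bounds, and derive their
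orders of growth.

\subsection{Algorithm Description}

PQGA has parameters $\alpha,\eta,\gamma>0$ and an integer $J\ge0$. It starts from
$\bx_0\in\cX_0$ and $\bQ_0=\mathbf{0}$. After period $i$, it computes
\begin{align}
\ba_i=\gamma T_i\bg(\bx_i),\qquad
\bQ_{i+1}=\max\{-\ba_i,\bQ_i+\ba_i\},\qquad
\bl_i=\bQ_{i+1}+\ba_i.\label{eq:queue}
\end{align}
It then generates points $\bz_0=\bx_i,\bz_1,\dots,\bz_{J+1}=\bx_{i+1}$, whose
dependence on $i$ we suppress. With $\bp_j=\nabla F_i(\bz_j)$, the point
$\bz_{j+1}$ is the minimizer over $\bx\in\cX_0$ of
\begin{align}
\bp_j^\top(\bx-\bz_j)+\alpha\Vert\bx-\bz_j\Vert^2
+1_{\{j=J\}}\big[\eta\Vert\bx-\bx_i\Vert^2+\gamma T_{i+1}\bl_i^\top\bg(\bx)\big].
\label{eq:update}
\end{align}
For $j<J$, this is the gradient step
$\bz_{j+1}=\mathcal{P}_{\cX_0}\{\bz_j-\frac{1}{2\alpha}\bp_j\}$. For $j=J$, it is
problem $\textbf{P2}'$ of \cite{Wang}. In the analysis, we also use
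(\ref{eq:queue}) for $i=I$.

\subsection{Regret and Constraint Violation Bounds}

All five assumptions below are made in \cite{Wang}, and the inequalities are
required for all $\bx,\by\in\cX_0$ and all $t$. The first three are in force
throughout. The last two are used only where stated.

\begin{assumption}\label{as:loss}
$\Vert\nabla f_t(\bx)\Vert\le D$ and
$f_t(\by)\ge f_t(\bx)+\nabla f_t(\bx)^\top(\by-\bx)+\varrho\Vert\by-\bx\Vert^2$,
where $\varrho\ge0$. The value $\varrho=0$ is allowed.
\end{assumption}

\begin{assumption}\label{as:g}
$\Vert\bg(\bx)\Vert\le G$ and
$\Vert\bg(\bx)-\bg(\by)\Vert\le\beta\Vert\bx-\by\Vert$, where $\beta>0$.
\end{assumption}

\begin{assumption}\label{as:R}
$\Vert\bx-\by\Vert\le R$.
\end{assumption}

\begin{assumption}\label{as:smooth}
$\varrho>0$ and
$f_t(\by)\le f_t(\bx)+\nabla f_t(\bx)^\top(\by-\bx)+L\Vert\by-\bx\Vert^2$.
In particular, $\varrho\le L$.
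\end{assumption}

\begin{assumption}\label{as:slater}
$\bg(\bx')\preceq-\epsilon\mathbf{1}$ for some $\bx'\in\cX_0$ and $\epsilon>0$.
\end{assumption}

\subsubsection{Bounding the Dynamic and Static Regrets}

The queue enters the regret only through
\begin{align*}
E_i\triangleq-\bl_i^\top\ba_{i+1}-\eta\Vert\bx_{i+1}-\bx_i\Vert^2.
\end{align*}

\begin{lemma}\label{lem:queue}
We have $\bl_i\succeq\mathbf{0}$. If $\eta\ge\beta^2\gamma^2\Tm^2$, then
$\sum_{i\in\cI}E_i\le\gamma^2G^2\Pi_T$.
\end{lemma}
\textit{Proof:} From (\ref{eq:queue}), by induction, $\bQ_{i+1}\succeq|\ba_i|$,
with equality for $i=0$. Hence $\bl_i\succeq\mathbf{0}$, and
$\Phi_i\triangleq\frac12(\Vert\bQ_{i+1}\Vert^2-\Vert\ba_i\Vert^2)$ satisfies
$\Phi_i\ge0=\Phi_0$. Since $\max\{v,w\}^2\le v^2+w^2$,
\begin{align}
\Phi_{i+1}\le\tfrac12\Vert\bQ_{i+1}+\ba_{i+1}\Vert^2
=\Phi_i+\bl_i^\top\ba_{i+1}+\tfrac12\Vert\ba_{i+1}-\ba_i\Vert^2.\label{eq:potential}
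\end{align}
By Assumption \ref{as:g},
$\Vert\ba_{i+1}-\ba_i\Vert\le\sqrt{\eta}\Vert\bx_{i+1}-\bx_i\Vert+\gamma G|T_{i+1}-T_i|$.
Using $\frac12(v+w)^2\le v^2+w^2$, we get
$E_i\le\Phi_i-\Phi_{i+1}+\gamma^2G^2(T_{i+1}-T_i)^2$. Now sum over $i$.
\hfill$\blacksquare$
\vspace{.6em}

The second lemma is the optimality condition of (\ref{eq:update}).

\begin{lemma}\label{lem:step}
Let $\bu_i\in\cX$ and $d_j\triangleq\Vert\bz_j-\bu_i\Vert^2$. For $0\le j\le J$,
\begin{align}
\bp_j^\top(\bz_{j+1}-\bu_i)+\alpha\Vert\bz_{j+1}-\bz_j\Vert^2
\le\alpha(d_j-d_{j+1})+1_{\{j=J\}}\big[\eta(d_0-d_{J+1})+E_i\big].\label{eq:step}
\end{align}
\end{lemma}
\textit{Proof:} Let $h$ be the function in (\ref{eq:update}) and
$\varsigma=\alpha+\eta1_{\{j=J\}}$. Since $\bl_i\succeq\mathbf{0}$, the function
$h-\varsigma\Vert\cdot\Vert^2$ is convex. For $0<\theta<1$, minimality of
$\bz_{j+1}$ gives
\begin{align*}
0\le\frac{h((1-\theta)\bz_{j+1}+\theta\bu_i)-h(\bz_{j+1})}{\theta}
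\le h(\bu_i)-h(\bz_{j+1})-\varsigma(1-\theta)d_{j+1}.
\end{align*}
Letting $\theta\to0$ and using $\bl_i^\top\bg(\bu_i)\le0$ yields (\ref{eq:step}).
\hfill$\blacksquare$
\vspace{.6em}

The points $\bz_0,\dots,\bz_J$ are all close to $\bx_i$, so each of the $J+1$
inequalities (\ref{eq:step}) bounds the regret of period $i$. Their average is
our main result.

\begin{theorem}\label{thm:main}
Let $J\ge0$, $\alpha\ge\varrho$, and $\eta\ge\beta^2\gamma^2\Tm^2$. For every
sequence $\bu$ in $\cX$,
\begin{align}
\RE(\bu)\le(J+1)\frac{D^2\Tm}{4\alpha}T
+\frac{(\alpha-\varrho+\eta)(R^2+2R\Pi_\bu)+\gamma^2G^2\Pi_T}{J+1}.\label{eq:main}
\end{align}
\end{theorem}
\textit{Proof:} The gradient of $F_i$ has norm at most $T_iD$, so each of the
first $J$ steps has length at most $\frac{T_iD}{2\alpha}$. Thus
$F_i(\bx_i)-F_i(\bz_j)\le\frac{jT_i^2D^2}{2\alpha}$ for $0\le j\le J$, and
\begin{align*}
F_i(\bx_i)-F_i(\bu_i)
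&\stackrel{(a)}{\le}\frac{jT_i^2D^2}{2\alpha}-\varrho d_j+\bp_j^\top(\bz_j-\bu_i)\\
&\stackrel{(b)}{\le}\frac{(2j+1)T_i^2D^2}{4\alpha}-\varrho d_j
+\bp_j^\top(\bz_{j+1}-\bu_i)+\alpha\Vert\bz_{j+1}-\bz_j\Vert^2
\end{align*}
where $(a)$ uses Assumption \ref{as:loss} and $T_i\ge1$, and $(b)$ uses
$\bp_j^\top\bv\le\frac{1}{4\alpha}\Vert\bp_j\Vert^2+\alpha\Vert\bv\Vert^2$ with
$\bv=\bz_j-\bz_{j+1}$. Apply (\ref{eq:step}) and sum over $j=0,\dots,J$. Since
$\sum_j(2j+1)=(J+1)^2$ and $\sum_jd_j\ge d_0-d_{J+1}$,
\begin{align}
(J+1)\big(F_i(\bx_i)-F_i(\bu_i)\big)\le\frac{(J+1)^2T_i^2D^2}{4\alpha}
+(\alpha-\varrho+\eta)(d_0-d_{J+1})+E_i.\label{eq:period}
\end{align}
The function $\Vert\bx_{i+1}-\cdot\Vert^2$ is $2R$-Lipschitz on $\cX_0$, so the
terms $d_0-d_{J+1}$ telescope up to the path length:
\begin{align}
\sum_{i\in\cI}\big(\Vert\bx_i-\bu_i\Vert^2-\Vert\bx_{i+1}-\bu_i\Vert^2\big)
\le R^2+2R\Pi_\bu.\label{eq:path}
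\end{align}
Summing (\ref{eq:period}) over $i$, and using (\ref{eq:path}), Lemma
\ref{lem:queue}, and $\sum_iT_i^2\le\Tm T$, we obtain (\ref{eq:main}).
\hfill$\blacksquare$
\vspace{.6em}

For $J=0$, (\ref{eq:main}) implies (\ref{eq:claim}) at once. For general $J$, a
comparison of constants puts it in the form used in \cite{Wang}.

\begin{corollary}\label{cor:form}
Under the conditions of Theorem \ref{thm:main}, and hence under those of
\cite[Theorem 1]{Wang},
\begin{align}
\REd(T)\le(J+1)\frac{D^2\Tm}{4\alpha}T
+(\alpha\rho^J+\eta)(R^2+2R\Pi_{\bx^\circ})+\gamma^2G^2\Pi_T.\label{eq:form}
\end{align}
The same bound holds for $\REs(T)$ with $\Pi_{\bx^\circ}$ replaced by $0$.
\end{corollary}
\textit{Proof:} Let $J\ge1$ and $\sigma=\varrho/\alpha$. If
$\sigma\ge\frac{1}{J+1}$, the first term alone suffices, because Assumption
\ref{as:loss} gives
$F_i(\bx_i)-F_i(\bu_i)\le T_i(D\sqrt{d_0}-\varrho d_0)\le\frac{T_iD^2}{4\varrho}$.
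Otherwise, $\rho=\frac{1-\sigma}{1+\sigma}$ satisfies $\rho\ge\frac{J}{J+2}$ and
$\rho\ge(1-\sigma)\frac{J}{J+1}$. By concavity of $k\mapsto\log\frac{k}{k+1}$,
\begin{align*}
\frac1J=\prod_{k=1}^{J-1}\frac{k}{k+1}\le\Big(\frac{J}{J+2}\Big)^{J-1}\le\rho^{J-1}.
\end{align*}
Hence $\alpha\rho^J\ge\frac{\alpha-\varrho}{J+1}$, and (\ref{eq:main}) implies
(\ref{eq:form}).\hfill$\blacksquare$

\subsubsection{Bounding the Dynamic Regret for Small Benchmark Gradients}

Let $\Pi_\nabla\triangleq\sum_{i\in\cI}\Vert\nabla F_i(\bx_i^\circ)\Vert^2$. The
next bound replaces \cite[Theorem 2]{Wang}, which also fails as stated (see
Remark \ref{rem:thm2}).

\begin{theorem}\label{thm:fast}
Let Assumption \ref{as:smooth} hold, $\alpha\ge\Tm L$, and
$\eta\ge\beta^2\gamma^2\Tm^2$. For every $J\ge0$,
\begin{align*}
\REd(T)\le\frac{\Pi_\nabla}{4L}+\frac{2L}{\varrho}
\Big[\frac{\alpha\Pi_\nabla}{4\varrho^2}+(\alpha+\eta)(R^2+2R\Pi_{\bx^\circ})
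+\gamma^2G^2\Pi_T\Big].
\end{align*}
\end{theorem}
\textit{Proof:} Fix $i$. Put $\bu_i=\bx_i^\circ$, $\mu=T_i\varrho\le\alpha$, and
$b=\Vert\nabla F_i(\bu_i)\Vert^2/(4\mu^2)$. Strong convexity at $\bu_i$ gives
$F_i-F_i(\bu_i)\ge-\mu b$ on $\cX_0$. By smoothness and strong convexity at
$\bz_j$, the left side of (\ref{eq:step}) is at least
$F_i(\bz_{j+1})-F_i(\bu_i)+\mu d_j\ge\mu(d_j-b)$. Therefore,
\begin{align*}
\alpha(d_{j+1}-b)\le(\alpha-\mu)(d_j-b)+1_{\{j=J\}}\big[\eta(d_0-d_{J+1})+E_i\big].
\end{align*}
The cases $j<J$ give $d_J-b\le d_0$. The case $j=J$ then gives
\begin{align*}
\mu d_0\le\alpha b+(\alpha+\eta)(d_0-d_{J+1})+E_i.
\end{align*}
On the other hand, smoothness at $\bu_i$ gives
\begin{align*}
F_i(\bx_i)-F_i(\bu_i)\le\Vert\nabla F_i(\bu_i)\Vert\sqrt{d_0}+T_iLd_0
\le\frac{\Vert\nabla F_i(\bu_i)\Vert^2}{4L}+\frac{2L}{\varrho}\mu d_0.
\end{align*}
Combine the last two inequalities and sum over $i$, using $\mu\ge\varrho$,
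(\ref{eq:path}), and Lemma \ref{lem:queue}.\hfill$\blacksquare$

\subsubsection{Bounding the Constraint Violation}

The following is \cite[Theorem 4]{Wang}, with $DR\Tm$ in place of $DR\Tm^2$.

\begin{theorem}\label{thm:vo}
Let Assumption \ref{as:slater} hold, and put
$K=(\alpha+\eta)R^2+DR\Tm+2\gamma^2G^2\Tm$. For all $\alpha,\eta,\gamma>0$,
$J\ge0$, and $c$,
\begin{align*}
\VO^c(T)\le2G\Tm+\frac{K}{\epsilon\gamma^2}.
\end{align*}
\end{theorem}
\textit{Proof:} Compare $\bx_{i+1}$ with $\bx'$ in (\ref{eq:update}) for $j=J$.
Since $\bl_i^\top\mathbf{1}\ge\Vert\bl_i\Vert$,
\begin{align*}
\bl_i^\top\ba_{i+1}\le DR\Tm+(\alpha+\eta)R^2-\epsilon\gamma T_{i+1}\Vert\bl_i\Vert.
\end{align*}
Inequality (\ref{eq:potential}) holds for any $\eta$. Rearranging it and using
$T_{i+1}\ge1$,
\begin{align*}
\tfrac12\Vert\bQ_{i+2}\Vert^2-\tfrac12\Vert\bQ_{i+1}\Vert^2
\le\bl_i^\top\ba_{i+1}+(\ba_{i+1}-\ba_i)^\top\ba_{i+1}
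\le T_{i+1}(K-\epsilon\gamma\Vert\bl_i\Vert).
\end{align*}
So the queue norm can increase only if
$\Vert\bl_i\Vert\le\frac{K}{\epsilon\gamma}$. In that case,
$\mathbf{0}\preceq\bQ_{i+2}\preceq\bl_i+|\ba_i|+|\ba_{i+1}|$ gives
$\Vert\bQ_{i+2}\Vert\le\frac{K}{\epsilon\gamma}+2\gamma G\Tm$. This bound also
holds for $\bQ_1=|\ba_0|$, hence for $\bQ_I$. Finally,
$\ba_i\preceq\bQ_{i+1}-\bQ_i$ gives $\gamma\VO^c(T)\le\Vert\bQ_I\Vert$.
\hfill$\blacksquare$

\subsection{Discussion on the Orders of Growth}

Suppose $\Pi_{\bx^\circ}=\cO(T^\nu)$ and $\Pi_T=\cO(T^\delta)$ with
$\nu,\delta\in[0,1]$. We treat $J$, $\Tm$, and the constants in the assumptions
as fixed.

\begin{corollary}\label{cor:rates}
Let Assumptions \ref{as:loss}--\ref{as:slater} hold, and let
$\kappa\in[0,\frac12]$. In 1) and 2), let $\eta=\beta^2\gamma^2\Tm^2$.
\begin{enumerate}
\item If $\alpha=\Tm LT^{\frac{1-\nu}{2}}$ and
$\gamma^2=T^{\min\{\kappa,\frac{1-\nu}{2}\}}$, then
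$\REd(T)=\cO(\max\{T^{\frac{1+\nu}{2}},T^{\delta+\kappa}\})$ and
$\VO^c(T)=\cO(T^{\frac12-\kappa})$.
\item If $\alpha=\Tm LT^{\frac12}$ and $\gamma^2=T^\kappa$, then
$\REs(T)=\cO(\max\{T^{\frac12},T^{\delta+\kappa}\})$,
$\REd(T)=\cO(\max\{T^{\frac12+\nu},T^{\delta+\kappa}\})$, and
$\VO^c(T)=\cO(T^{\frac12-\kappa})$.
\item If $\Pi_\nabla=\cO(T^\nu)$, $\alpha=\Tm L$, $\gamma=1$, and
$\eta\ge\beta^2\Tm^2$ is constant, then $\REd(T)=\cO(\max\{T^\nu,T^\delta\})$ and
$\VO^c(T)=\cO(1)$, uniformly in $J\ge0$.
\end{enumerate}
\end{corollary}
\textit{Proof:} In 1) and 2), Theorem \ref{thm:main} bounds the regret by
$\cO(T/\alpha+(\alpha+\gamma^2)(1+\Pi_\bu)+\gamma^2T^\delta)$. In 3), use Theorem
\ref{thm:fast}. In all cases, Theorem \ref{thm:vo} bounds the violation by
$\cO(1+\alpha/\gamma^2)$.\hfill$\blacksquare$

\begin{remark}
These are the orders announced in \cite{Wang}. The only change of parameters is
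the cap on $\gamma^2$ in 1), where \cite{Wang} takes $\gamma^2=T^\kappa$. The cap
controls the term $\eta\Pi_{\bx^\circ}$, which also appears in (\ref{eq:claim}),
and it cannot be omitted.

To see this, take $\cX_0=[-1,1]$, $T_i=1$, $g\equiv-1$, $\beta=1$, and
$f_t(x)=(x-w_t)^2$, where $w_t=\pm1$ changes sign every $\lceil T^{3/4}\rceil$
slots. Then $\nu=\frac14$ and $\delta=0$. With $\eta=\gamma^2=T^{1/2}$, we have
$\bl_i=\mathbf{0}$, and (\ref{eq:update}) gives
$|x_{i+1}-x_i|\le\frac{(J+1)D}{2(\alpha+\eta)}=\cO(T^{-1/2})$. At each sign
change, the decision is at distance at least $1$ from the old or the new target,
so the adjacent slots on that side contribute $\Omega(T^{1/2})$ regret. The total
is $\Omega(T^{3/4})$, whereas $\frac{1+\nu}{2}=\frac58$.
\end{remark}

\section{Sharpness of the Factor $J+1$}\label{sec:example}

We now give an instance on which the decisions of PQGA can be computed exactly.
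The losses alternate, so moving toward the last minimizer is always harmful.

\subsection{An Alternating Instance}

Fix $J\ge0$, $\alpha\ge1$, $\eta\ge2$, $\gamma=1$, and $\epsilon\in(0,1)$. Let
$\cX_0=[-1,1]$, $x_0=1$, $T_i=S_i=\Tm=1$, and
\begin{align*}
f_i(x)=x^2+(-1)^iAx,\qquad\bg(x)=[x-\epsilon,\,-x-\epsilon]^\top,\qquad
A=\frac{4\alpha}{J+1}+4\eta+5.
\end{align*}
Assumptions \ref{as:loss}--\ref{as:slater} hold with $\varrho=L=1$, $D=A+2$,
$\beta=\sqrt2$, $G=R=2$, and $x'=0$. The parameter conditions of (\ref{eq:claim})
hold as well. Since $\cX=[-\epsilon,\epsilon]$, we have
$\Pi_{\bx^\circ}\le2\epsilon T$. Also, $\Pi_T=0$.

\begin{lemma}\label{lem:orbit}
On this instance, $x_i=(-1)^i$ for all $i$, and both $\REd(T)$ and $\REs(T)$ are
at least $(A+1)T$.
\end{lemma}
\textit{Proof:} Suppose $x_k=(-1)^k$ for $k\le i$. Each queue starts at $0$, and
its inputs alternate between $1-\epsilon$ and $-1-\epsilon$. The negative input
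sends any value in $[0,2]$ to $1+\epsilon$. The positive input sends
$[0,1+\epsilon]$ into $[0,2]$. Thus the entries of $\bl_i$ lie in $[0,3]$, and
the affine function $\bl_i^\top\bg(x)$ has slope in $[-3,3]$.

Let $i$ be even; the odd case is its mirror image. Then $z_0=1$ and
$f_i'\ge A-2\ge\frac{4\alpha}{J+1}$ on $\cX_0$. Each of the first $J$ steps
either ends at $-1$ or moves left by at least $\frac{2}{J+1}$, so
$1+z_J\le\frac{2}{J+1}$. For $j=J$, the derivative of (\ref{eq:update}) at $x=-1$
is therefore at least
\begin{align*}
(A-2)-\frac{4\alpha}{J+1}-4\eta-3=0.
\end{align*}
By strict convexity, $x_{i+1}=-1$, which completes the induction. Finally,
$f_i(x_i)=A+1$, while the feasible point $0$ has zero loss in every slot.
\hfill$\blacksquare$

\subsection{Consequences for the Regret Bounds}

Take $J=1$, $\alpha=50$, $\eta=2$, and $\epsilon=0.01$, so that $A=113$. The
right side of (\ref{eq:claim}) is at most
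\begin{align*}
\frac{115^2}{200}T+52(4+0.08T)+4\le71T+212,
\end{align*}
while the regret is at least $114T$. Thus (\ref{eq:claim}) fails for every
$T\ge5$. The same instance determines the optimal factor.

\begin{theorem}\label{thm:sharp}
Fix $J\ge0$ and a constant $\omega<J+1$. If the first term of (\ref{eq:claim}) is
multiplied by $\omega$, there is an instance satisfying all hypotheses of
\cite[Theorem 1]{Wang} on which both $\REd(T)$ and $\REs(T)$ exceed the resulting
bound. In particular, (\ref{eq:claim}) and its static version
\cite[Theorem 3]{Wang} are false for every $J\ge1$.
\end{theorem}
\textit{Proof:} Take $\alpha=T$, $\eta=2$, and $\epsilon=1/T$, and let
$T\to\infty$. By Lemma \ref{lem:orbit}, both regrets are at least
$\frac{4T^2}{J+1}$. The modified first term is
$\frac{\omega}{4}(A+2)^2=\frac{4\omega T^2}{(J+1)^2}+\cO(T)$. The other terms
total at most $12(T+2)+4$.\hfill$\blacksquare$

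\begin{remark}
Two steps in the proof of (\ref{eq:claim}) in \cite{Wang} account for the
discrepancy. The gradient steps contract toward the minimizer of $F_i$ over
$\cX_0$, but the contraction is applied to $\bx_i^\circ$, the minimizer over
$\cX$. A linearization at $\bz_J$ is then replaced by one at $\bx_i$. Both steps
are harmless when $J=0$.
\end{remark}

\begin{remark}\label{rem:thm2}
For $2\rho^{J+1}<1$, $\alpha\ge\Tm L$,
$\eta\ge\max\{4\alpha,\beta^2\gamma^2\Tm^2\}$, and any $\xi>0$,
\cite[Theorem 2]{Wang} asserts that
\begin{align*}
\REd(T)\le\frac{\Pi_\nabla}{4\xi}+\frac{L+\xi}{1-2\rho^{J+1}}
\Big(R^2+\frac{\gamma^2G^2(\Tm^2+\Pi_T)+\eta R(R+2\Pi_{\bx^\circ})}{\alpha+\varrho}\Big).
\end{align*}
In our instance, take any $J$, $\alpha=1$, $\eta=4$, $\epsilon=1/T$, and
$\xi=\sqrt T$. Then $\rho=0$ and $\Pi_\nabla\le D^2T$, so the right side is
$\cO(\sqrt T)$, while the regret is linear in $T$. The rates deduced from that
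theorem in \cite{Wang} are nevertheless correct, by part 3) of Corollary
\ref{cor:rates}.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

The regret of PQGA can be bounded with one queue potential and an average of the
step inequalities in each period, for convex losses and any feasible benchmark.
This proves the main theorem of \cite{Wang} for $J=0$, the only value of $J$ for
which it holds as stated. For all other $J$, it proves the theorem with the
necessary factor $J+1$ in the first term. In the resulting bound, the extra
gradient steps act like a step size that is $J+1$ times larger.

\end{document}
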